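# Realizable dual Bregman geometries of regular exponential families: a sharp bound and EM algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fall, Barat and Dobigeon attach a dual Bregman geometry to every affine weight that is positive on the mean domain of a regular exponential family. Unless this domain is the whole space, there is a continuum of such geometries. We ask how many of them are again the geometry of an exponential family. We prove that in dimension $n$ there are at most $2^{n+1}-1$, up to scaling, with no assumption on the support or on the variance function. The bound is attained in every dimension. For $n\ge2$, it is attained only by the multinomial family and the families obtained from it by inverse sampling. The proof combines a zero-free principle for mutually inverse cumulant functions with a rescaling argument for convex sets. As an application, we determine which separable dual geometries turn the Bregman gradient method for Poisson inverse problems into an expectation-maximization (EM) algorithm. Exactly two are possible for each coordinate. One gives the Richardson–Lucy iteration. The other gives NoLips, which is thus an EM algorithm whose missing data are waiting times.

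**Keywords:** Bregman divergences, regular exponential families, reciprocity, Laplace transforms, EM algorithm

## 1 Introduction

A regular exponential family determines a Bregman divergence, generated by its log-partition function (Banerjee et al., 2005). The converse fails, since a convex function is rarely the logarithm of a Laplace transform. The distinction matters in computation. When the complete data of a latent-variable model form an exponential family, the EM algorithm is a Bregman gradient method generated by their log-partition function (Kunstner et al., 2021). Only log-partition functions give Bregman methods with this statistical meaning.

Fall et al. (2026) recently showed that a single family carries many Bregman geometries. Each positive affine weight $g$ on the mean domain yields coordinates $\tau$ and a generator $h$ in which the likelihood divergence becomes $g(y)\,d_h(\tau(x),\tau(y))$. They single out the constant weight and the linear weight, called the $\beta$- and $\alpha$-scaled models. For Poisson inverse problems these lead to the EM algorithm of Shepp and Vardi (1982) and to the NoLips algorithm of Bauschke et al. (2017). Their construction is convex-analytic, and does not say whether $h$ belongs to a statistical model. We call a weight *realizable* when a multiple of $h$ is a log-partition function. This paper determines how many realizable weights a family can have.

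The closest earlier work concerns variance functions. The $\alpha$-scaled generator is the inverse cumulant function of Tweedie (1945), which Letac and Mora (1990) studied under the name of reciprocity. The general construction is an instance of the action of $GL(n+1)$ on graphs of cumulant functions (Hassairi, 1992; Hassairi and Letac, 2025). Hassairi and Letac observe that this action produces a cumulant function only in some cases, and they develop it for simple quadratic and cubic variance functions. Their action is local, and it can produce a continuum of families, as it does for the Gaussian. Dual representations transform the whole graph, and we show that this global requirement forces finiteness. A second line of work, in sequential analysis, identifies the efficient sampling plans of particular models, notably binomial and multinomial trials (DeGroot, 1959; Bhat and Kulkarni, 1966). The multinomial plans provide our extremal examples. To our knowledge, no bound for general families, and not even finiteness, was previously known.

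Our contributions are the following.

- Theorem 1 shows that a realizable weight is determined, up to scaling, by the domain of its generator in homogeneous coordinates. Corollary 1 turns this into two simple tests.
- Theorem 2, the main result, bounds the number of realizable weights of any regular minimal family on $\mathbb R^n$ by $2^{n+1}-1$, up to scaling. The bound is sharp.
- Theorem 3 identifies all families that attain the bound when $n\ge2$.
- Table 1 lists all realizable weights of several classical families.
- Theorem 4 classifies the separable dual geometries, and the step sizes, for which the Bregman gradient method for a Poisson inverse problem is an EM algorithm.

Section 2 fixes the notation. Section 3 states the results on realizability, Section 4 treats Poisson inverse problems, and Section 5 concludes. Proofs and detailed derivations are in the appendices.

## 2 Background and preliminaries

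### 2.1 Regular exponential families

A function on an open convex set is called a *Laplace transform* if it equals $\int e^{\langle w,z\rangle}\nu(dz)$ there for some positive measure $\nu$. Such a function $F$ extends holomorphically to all $w$ whose real part lies in the set, and $|F(w)|\le F(\operatorname{Re}w)$.

Throughout, $\mu$ is a positive measure on $\mathbb R^n$ that is not carried by an affine hyperplane, and
$$\psi(\theta)=\log\int e^{\langle\theta,y\rangle}\mu(dy)$$
has a nonempty open domain $\Theta$. The family generated by $\mu$ is then regular and minimal. Its mean domain $\mathcal X=\nabla\psi(\Theta)$ is the interior of the convex support of $\mu$. We write $f=\psi^*$ and $d_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$.

### 2.2 Dual Bregman representations

A *weight* is an affine function $g(x)=c^\top x+d$ that is positive on $\mathcal X$. We identify it with the vector $(c,d)\in\mathbb R^{n+1}$.

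**Proposition 1** (Fall et al., 2026, Section 3.1). *Let $g=(c,d)$ be a weight and let $\mathbf M=\begin{pmatrix}A&b\\c^\top&d\end{pmatrix}$ be invertible. There are a diffeomorphism $\tau$ from $\mathcal X$ onto an open convex set $\mathcal T$ and a closed Legendre function $h$ with domain $\mathcal T$ such that, for $x,y\in\mathcal X$ and $\theta=\nabla f(x)$,*
$$d_f(y,x)=g(y)\,d_h(\tau(x),\tau(y)),\qquad \mathbf M^\top\begin{pmatrix}\tau(x)\\-h(\tau(x))\end{pmatrix}=\begin{pmatrix}\theta\\-\psi(\theta)\end{pmatrix}.\tag{1}$$

Two functions are *affinely equivalent* if they differ by an invertible affine change of variable and an added affine term. The weight determines $h$ up to affine equivalence. Replacing $g$ by $g/N$ replaces $h$ by $Nh$.

## 3 Realizable dual Bregman representations

**Definition 1 (Realizable weight).** A weight is *realizable* if $e^{Nh}$ is a Laplace transform on $\mathcal T$ for some $N>0$.

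In that case $Nh$ is the log-partition function of a regular minimal family with natural parameter space $\mathcal T$, because $h$ is strictly convex and tends to infinity at the boundary of $\mathcal T$. Realizability depends only on the ray spanned by $g$, and constant weights are always realizable. Our question is the following.

> ($\mathcal Q$) How many rays of realizable weights can a regular exponential family have, and which families have the most?

### 3.1 Geometric characterization and rigidity

All dual generators of a family can be read from one convex set.

**Definition 2 (Body).** A *body* is a closed convex subset $B$ of a Euclidean space $V$ that has nonempty interior, contains no line, and has no segment in its boundary. A *weight of $B$* is a vector $g\ne0$ such that $B-\mathbb R_+g\subset B$. For such a vector, set
$$D_g=B+\mathbb Rg,\qquad u_g(w)=\inf\{\sigma\in\mathbb R:\ w-\sigma g\in B\}.$$
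The weight is *realizable* if $e^{Nu_g}$ is a Laplace transform on $D_g$ for some $N>0$.

**Proposition 2.** *The set $B_\psi=\{(\theta,a)\in\mathbb R^{n+1}:\psi(\theta)+a\le0\}$ is a body. Its weights are those of the family, the generator in (1) is $h(t)=u_g(A^\top t,b^\top t)$, and the two definitions of realizability agree.*

*Proof.* See Appendix A.1.

**Theorem 1 (Rigidity).** *Two realizable weights $g,g'$ of a body with $D_g=D_{g'}$ are proportional.*

**Corollary 1.** *Consider a regular minimal exponential family.*

*i) Two realizable weights whose ratio is bounded away from $0$ and $\infty$ on $\mathcal X$ are proportional.*

*ii) If $\Theta=\mathbb R^n$, every nonconstant realizable weight satisfies $\mu(\{g=0\})>0$.*

*Proof.* See Appendix A.2 for both statements.

For example, an absolutely continuous family with $\Theta=\mathbb R^n$ has no realizable geometry other than the Legendre one.

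### 3.2 The number of realizable weights

Theorem 1 does not imply finiteness, since a convex set can have infinitely many faces on which weights may vanish. The next two theorems answer ($\mathcal Q$).

**Theorem 2 (Sharp bound).** *A regular minimal exponential family on $\mathbb R^n$ has at most $2^{n+1}-1$ rays of realizable weights. The multinomial family with $n+1$ cells attains this bound.*

*Proof.* See Appendix A.3.

**Theorem 3 (Extremal families).** *Let $n\ge2$. Equality holds in Theorem 2 if and only if $\psi$ is affinely equivalent to a positive multiple of*
$$\psi_m(\theta)=\log\frac{1+\sum_{i\le m}e^{\theta_i}}{1-\sum_{i>m}e^{\theta_i}}\tag{2}$$
*for some $m\in\{0,\dots,n\}$.*

*Proof.* See Appendix A.4.

The case $m=n$ is multinomial and the case $m=0$ is negative multinomial. For integer $N$, the function $N\psi_m$ describes trials with $n+1$ outcomes, stopped when a fixed set of $m+1$ outcomes has occurred $N$ times.

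**Remark 1 (Stopping rules).** Let $Y_1,Y_2,\dots$ be independent draws from the family. Let $T$ be a stopping time, almost surely finite for every $\theta$, such that $\sum_{i\le T}g(Y_i)$ equals a constant $N>0$. Fix $w_0\in\partial B_\psi$. Multiply the corresponding law of $z=(\sum_{i\le T}Y_i,T)$ by $e^{-\langle w_0,z\rangle}$. By Wald's likelihood ratio identity, the Laplace transform of this measure equals $1$ on $\partial B_\psi$, and hence equals $e^{Nu_g}$ on $D_g$. So $g$ is realizable, and Theorem 2 also bounds the number of directions of such exact linear stopping boundaries.

**Remark 2 (Necessity of the assumptions).** Theorem 2 fails without regularity: the inverse Gaussian family has a continuum of realizable rays. Theorem 3 fails for $n=1$: the family generated by the uniform distribution on $\{0,1,2\}$ has three realizable rays. Two of them come from no stopping rule, since the random walk can jump over any level. Both examples are derived in Appendix B.

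### 3.3 Realizable weights of classical exponential family distributions

Table 1 gives complete lists, derived in Appendix B. In the last two rows, $S$ ranges over the nonempty sets of coordinates or cells.

| Distribution | Realizable weights, up to scaling | Realizing families |
|---|---|---|
| Gaussian, known or unknown variance | $1$ | Gaussian |
| Poisson | $1,\ x$ | Poisson, Gamma |
| Gamma, known shape | $1,\ x$ | Gamma, Poisson |
| Binomial, $k$ trials | $1,\ x,\ k-x$ | binomial, negative binomial (twice) |
| Negative binomial, index $r$ | $1,\ x,\ r+x$ | negative binomial (twice), binomial |
| $n$ independent Poisson counts | $1,\ \sum_{j\in S}x_j$ | $2^n$ sampling schemes |
| Multinomial, $n+1$ cells | $\sum_{j\in S}x_j$ | $2^{n+1}-1$ sampling schemes |

*Table 1: All realizable weights of some classical families.*

## 4 Application to Poisson linear inverse problems

### 4.1 Bregman iterations of EM type

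Let $\lambda(t)$ be a negative log-likelihood written in dual coordinates. Since the step size can be absorbed into the weight, the Bregman gradient iteration reads
$$\nabla h(t^+)=\nabla h(t)-\nabla\lambda(t).\tag{3}$$

**Definition 3.** Iteration (3) is *of EM type* if $e^h$ and $e^{h-\lambda}$ are Laplace transforms on $\mathcal T$.

The first condition provides a complete-data exponential family with natural parameter $t$. The second writes the observed likelihood as a mixture $\int e^{\langle t,z\rangle-h(t)}\nu(dz)$ of complete-data likelihoods. The right-hand side of (3) is then the conditional mean of $z$, and solving (3) is the M-step (Kunstner et al., 2021). By Theorem 2, at most $2^{n+1}-1$ dual geometries of a family, up to scaling, can give iterations of EM type, whatever is observed.

### 4.2 The two Poisson geometries

Let $y_i\sim\mathcal P([\mathbf Kx]_i)$ be independent, where $\mathbf K=(k_{ij})$ is nonnegative with no zero row or column. Set
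$$s_j=\sum_ik_{ij},\qquad L_j=\sum_{i:\,k_{ij}>0}y_i .$$
Give coordinate $j$ the scalar Poisson dual representation $(h_j,\tau_j)$ of an arbitrary weight $g_j$, and let $h(t)=\sum_jh_j(t_j)$. The weight $1/\beta_j$ gives $t_j=\log x_j$ and $h_j=\beta_je^{t_j}$. The weight $x_j/\alpha_j$ gives $t_j=x_j$ and $h_j=-\alpha_j\log t_j$.

**Theorem 4.** *Iteration (3) is of EM type if and only if, for every $j$, one of the following holds:*

*i) $g_j=1/\beta_j$ with $\beta_j\ge s_j$;*

*ii) $g_j(x_j)=x_j/\alpha_j$ with $\alpha_j\ge L_j$.*

*Proof.* See Appendix A.5.

The choice $\beta_j=s_j$ is the Richardson–Lucy iteration, whose mirror-descent form is known (Clerc et al., 2026; Modrzyk et al., 2026; Fall et al., 2026). Case ii) gives
$$x_j^+=\frac{\alpha_j}{s_j+(\alpha_j-\hat r_j)/x_j},\qquad \hat r_j=x_j\sum_i\frac{k_{ij}y_i}{[\mathbf Kx]_i}.\tag{4}$$
When all $\alpha_j$ equal $1/\delta$, this is NoLips with step size $\delta$.

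**Remark 3 (The missing data of NoLips).** Take integers $\alpha_j>L_j$. Let source $j$ emit at rate $x_j$, and let only its emissions before time $s_j$ be recorded, each by detector $i$ with probability $k_{ij}/s_j$. As complete data, follow the source until the time $T_j$ of its $\alpha_j$-th emission. Given $y$, the expected number of recorded emissions is $\hat r_j$. The denominator in (4) is therefore $\mathbb E[T_j\mid y]$, and (4) is the EM update for a Gamma waiting time.

**Remark 4 (Step sizes).** The proof shows that the thresholds in Theorem 4 are also necessary for $h-\lambda$ to be convex. NoLips is thus of EM type exactly on the range of steps allowed by relative smoothness, namely $\delta\max_jL_j\le1$. The constant $\max_jL_j$ appears as a relative-smoothness bound in Dragomir et al. (2021).

## 5 Conclusion

At most $2^{n+1}-1$ dual Bregman geometries of a regular exponential family are again exponential families. For $n\ge2$, equality characterizes multinomial sampling schemes. For the scalar Poisson model, the realizable geometries are exactly the $\beta$- and $\alpha$-scaled ones, and both associated algorithms are EM algorithms. We have not given a necessary and sufficient test for the realizability of an individual weight in an arbitrary family. Remark 2 shows that such a test must go beyond stopping rules.

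## Appendix A. Proofs

### A.1 Proof of Proposition 2 and elementary properties of bodies

Let $g$ be a weight of a body $B$. If $w\in B$ and $\sigma>0$, then $w-\sigma g$ lies inside a segment of $B$, and hence in $\operatorname{int}B$. So $D_g=\operatorname{int}B+\mathbb Rg$ is open. For $w\in D_g$, the number $u_g(w)$ is the unique $\sigma$ with $w-\sigma g\in\partial B$. The function $u_g$ is convex, satisfies $u_g(w+\sigma g)=u_g(w)+\sigma$, and is nondecreasing along every weight.

If $g$ is realizable, we write
$$F_g(w)=e^{N_gu_g(w)}=\int e^{\langle w,z\rangle}\nu_g(dz).$$
The last two properties of $u_g$ give, for every weight $g'$,
$$\langle g,z\rangle=N_g\quad\text{and}\quad\langle g',z\rangle\ge0\qquad\nu_g\text{-a.e.}\tag{5}$$

Realizability is preserved by invertible affine maps of $B$. It also passes to *sections*. If $w_0\in\operatorname{int}B$ and $W\neq\{0\}$ is a subspace, then $(B-w_0)\cap W$ is a body in $W$. Its weights are the weights of $B$ that lie in $W$, with associated functions $u_g(w_0+\cdot)$.

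We now prove the proposition. Since $\psi$ is closed and has open domain, $B_\psi$ is closed, has nonempty interior, and has the graph of $-\psi$ as its boundary. This graph contains no segment. Hence $B_\psi$ contains no line, since a parallel line would lie in the boundary.

We have $B_\psi=\{w:\int e^{\langle w,(y,1)\rangle}\mu(dy)\le1\}$. So a vector $g\neq0$ is a weight of $B_\psi$ exactly when $g\ge0$ $\mu$-a.e., that is, when $g>0$ on $\mathcal X$.

By (1), $\partial B_\psi$ consists of the points $(A^\top t,b^\top t)-h(t)g$ with $t\in\mathcal T$. Thus $D_g=\mathbf M^\top(\mathcal T\times\mathbb R)$ and $u_g(\mathbf M^\top(t,\sigma))=h(t)+\sigma$. The remaining claims follow. ∎

### A.2 Proof of Theorem 1 and Corollary 1

A *reciprocal pair* consists of an increasing bijection $\varphi:(-\infty,s_+)\to(q_-,\infty)$ and its inverse $\chi$, such that
$$P=e^{N\varphi}\quad\text{and}\quad Q=e^{-N'\chi}$$
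are Laplace transforms for some $N,N'>0$. The endpoints $s_+$ and $q_-$ may be infinite. The function $P$ is holomorphic for $\operatorname{Re}s<s_+$, the function $Q$ is holomorphic for $\operatorname{Re}q>q_-$, and for real $s$
$$Q(\varphi(s))=e^{-N's}.\tag{6}$$

Two realizable weights $g,g'$ and a point $w\in D_g$ give the reciprocal pair
$$\varphi(s)=u_g(w+sg'),\qquad\chi(q)=-u_{g'}(w-qg).\tag{7}$$
Indeed, both $q=\varphi(s)$ and $s=\chi(q)$ mean that $w+sg'-qg\in\partial B$.

**Lemma 1 (Zero-free principle).** *Let $0<r<s_+$ and $v=N^{-1}\log|P|$. If $v>q_-$ on the circle $|s|=r$, then $P$ has no zero in $|s|\le r$.*

*Proof.* Suppose that it has one. Choose $q_-<\kappa'<\kappa<\min_{|s|=r}v$ such that $P'\ne0$ on $\{|s|\le r,\ v=\kappa\}$. This is possible because $P'$ has finitely many zeros in the closed disc.

The set $\Omega=\{|s|\le r,\ v>\kappa'\}$ contains the circle. By the maximum principle, each of its components meets the circle, so $\Omega$ is path-connected. Continue $\varphi=N^{-1}\log P$ from $s=r$ along any path in $\Omega$. Its real part stays above $q_-$, so (6) persists.

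Since $P$ has a zero, the level set $\{v=\kappa\}$ contains a smooth closed curve in the open disc. Along this curve $\operatorname{Re}\varphi=\kappa$ and $\varphi'\neq0$. Hence $\operatorname{Im}\varphi$ is strictly monotone and changes by the same amount at each turn. By turning in the appropriate direction, we reach a point $s$ at which the continued value is $\varphi(s)=\kappa$.

Taking moduli in (6) gives $\chi(\kappa)=\operatorname{Re}s>-r$. Hence $\kappa>\varphi(-r)=v(-r)$, contrary to the choice of $\kappa$. ∎

**Lemma 2.** *If $s_+=\infty$ and $q_-=-\infty$, then $\varphi$ is affine.*

*Proof.* Lemma 1 applies to every circle $|s|=r$ free of zeros of $P$. So $P$ has no zeros and $\varphi$ extends to an entire function. The functions $-\chi(-q)$ and $-\varphi(-s)$ also form a reciprocal pair, so $\chi$ is entire too. Since $\chi\circ\varphi$ is the identity, $\varphi$ is an injective entire function, and is therefore affine. ∎

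*Proof of Theorem 1.* The common domain is invariant under translations along both $g$ and $g'$. So Lemma 2 applies to (7). The points $w+sg'-\varphi(s)g$ lie in $\partial B$ and depend affinely on $s$. As $B$ contains no line, $g'=\varphi'(0)g$. ∎

*Proof of Corollary 1.* i) If $Cg-g'$ is a weight, then $B_\psi+\sigma g'\subset B_\psi+\sigma Cg$ for $\sigma>0$. Thus $D_{g'}\subset D_g$, and the reverse inclusion follows by symmetry. Apply Theorem 1.

ii) If $\mu(\{g=0\})=0$, dominated convergence gives $\int e^{\langle w-\sigma g,(y,1)\rangle}\mu(dy)\to0$ as $\sigma\to\infty$, for every $w$. So $D_g=\mathbb R^{n+1}$, which is also the domain for the constant weight. Apply Theorem 1. ∎

### A.3 Proof of Theorem 2

We use two classical facts.

- *Minimum modulus* (a consequence of Levin, 1980, Chapter I, Theorem 11). There is an absolute constant $C_0$ with the following property. If $F$ is holomorphic near $|s|\le6r_0$ and $F(0)=1$, then $\log|F|\ge-C_0\log\max_{|s|\le6r_0}|F|$ on some circle $|s|=r$ with $r_0/2\le r\le r_0$.
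- *Limits of convex sets* (Rockafellar and Wets, 1998, Proposition 4.15 and Theorem 4.18). A sequence of closed convex sets with a common point has a subsequence that converges, in the Painlevé–Kuratowski sense, to a closed convex set. Every compact subset of the interior of the limit is eventually contained in the terms of that subsequence.

The first lemma shows that limits of reciprocal pairs are analytic, whatever their exponents $N,N'$.

**Lemma 3 (Compactness).** *Let $(\varphi_k,\chi_k)$ be reciprocal pairs and let $\eta>0$. Assume that their endpoints satisfy $s_+>\eta$ and $q_-<-\eta$, that $\varphi_k(0)\to0$, and that $\varphi_k(\eta)$ is bounded. Then, for large $k$, the $\varphi_k$ extend holomorphically to a fixed disc about $0$ and are uniformly bounded there.*

*Proof.* By convexity, $\varphi_k(6r_0)-\varphi_k(0)\le C_1r_0$ whenever $6r_0\le\eta$, with $C_1$ independent of $k$ and $r_0$. Apply the minimum modulus theorem to $P_k/P_k(0)$. It gives a circle of radius in $[r_0/2,r_0]$ on which
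$$N_k^{-1}\log|P_k|\ge\varphi_k(0)-C_0C_1r_0.$$
Fix $r_0$ with $C_0C_1r_0<\eta/2$. For large $k$, Lemma 1 shows that $\varphi_k$ is holomorphic on $|s|\le r_0/2$. Its real part there is at most $\varphi_k(\eta)$. The Borel–Carathéodory inequality gives a uniform bound on $|s|\le r_0/4$. ∎

Now let $B\subset V$ be a body, and let $\mathcal G$ be a finite set of pairwise nonproportional realizable weights that spans $V$. For $J\subset\mathcal G$, put
$$B_J=\operatorname{int}B+\operatorname{span}J.$$
Call $J$ *maximal* if it is maximal for inclusion subject to $B_J\neq V$. Maximal sets exist, and they differ from $\mathcal G$. Fix one and put $\gamma=\sum_{g\in J}g$. Then $B_J$ is the increasing union of the sets $\operatorname{int}B+R\gamma$, $R>0$.

**Lemma 4.** *The set $B_J$ is an open half-space $\{\ell<\text{const}\}$. The linear form $\ell$ vanishes on $J$, is positive on $\mathcal G\setminus J$, and is nonnegative on all weights.*

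*Proof.* For $g\in\mathcal G\setminus J$, let
$$\bar u_g(w)=\inf\{\sigma:w-\sigma g\in B_J\}=\lim_{R\to\infty}u_g(w-R\gamma).$$
Maximality gives $B_J+\mathbb Rg=V$, so $\bar u_g<\infty$. Also $\bar u_g>-\infty$. Otherwise the open convex set $B_J$ would contain a line parallel to $g$, and would equal $B_J+\mathbb Rg=V$.

Thus $\bar u_g$ is a finite convex function, with $B_J=\{\bar u_g<0\}$ and $\partial B_J=\{\bar u_g=0\}$. By (5) and dominated convergence,
$$e^{N_g\bar u_g(w)}=\int_{\langle\gamma,z\rangle=0}e^{\langle w,z\rangle}\nu_g(dz).\tag{8}$$

For $g'\in\mathcal G\setminus J$, formula (7) with $\bar u$ in place of $u$ therefore defines a reciprocal pair on the whole line. By Lemma 2, $\bar u_g$ is affine on every line parallel to $g'$. It is constant on every line parallel to an element of $J$. A finite convex function that is affine on parallel lines has the same slope on all of them. Since $\mathcal G$ spans $V$, the function $\bar u_g$ is affine, and $B_J$ is a half-space.

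The signs of $\ell$ follow because $B_J$ is invariant under $\operatorname{span}J$, is stable under subtraction of weights, and satisfies $B_J+\mathbb Rg=V$ for $g\in\mathcal G\setminus J$. ∎

**Lemma 5 (Splitting).** *A subset $I\subset\mathcal G\setminus J$ that spans a subspace $W$ of dimension $m\ge1$ has at most $2^{m-1}$ elements.*

*Proof.* The case $m=1$ is clear. For $m\ge2$ we show that $I$ is covered by two linear hyperplanes of $W$. The claim then follows by induction.

Translate $B$ so that $B_J=\{\ell<0\}$, and scale each $g\in I$ so that $\ell(g)=1$. Then $\bar u_g=\ell$. The space $H=W\cap\ker\ell$ is nonzero and is spanned by the differences of elements of $I$.

*i) Rescaling.* Choose a closed ball $\Delta$ of the affine space $W\cap\{\ell=-1\}$ that contains $-I$ in its relative interior. Take it so large that it is not contained in the recession cone of $B$. This is possible because $B$ contains no line.

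The sets $(B+R\gamma)\cap W$ lie in $\{\ell\le0\}$ and eventually contain any given compact subset of $W\cap\{\ell<0\}$. Hence
$$\rho_R=\max\{\rho>0:\rho\Delta\subset B+R\gamma\}$$
is well defined and finite for large $R$, and $\rho_R\to\infty$. Along a sequence $R\to\infty$, the sets
$$C_R=\rho_R^{-1}\big((B+R\gamma)\cap W\big)$$
converge to a closed convex set $C\subset W\cap\{\ell\le0\}$. It contains $0$ and $\Delta$, and $C-\mathbb R_+g\subset C$ for $g\in I$. Interiors of subsets of $W$ are taken in $W$.

Put $Z=C\cap H$. Then $Z\ne H$. Otherwise $C$ would be the whole half-space, and $2\Delta\subset C_R$ for large $R$, contrary to the definition of $\rho_R$.

*ii) Analyticity.* For $g\in I$ and $w\in W$, put
$$U_g^R(w)=\frac{u_g(\rho_Rw-R\gamma)}{\rho_R}=\inf\{\sigma:w-\sigma g\in C_R\},$$
and define $U_g$ by the last formula with $C$ in place of $C_R$. Note that $U_g\ge\ell$.

On the open set $O_g=\operatorname{int}C+\mathbb Rg$ we have $U_g^R\to U_g$ pointwise. Indeed, if $\sigma>U_g(w)$, then $w-\sigma g\in\operatorname{int}C$, so this point eventually lies in $C_R$. Conversely, a point that lies in infinitely many $C_R$ lies in $C$.

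Let $g,g'\in I$ and $p\in Z\cap O_g\cap O_{g'}$. For large $R$, the functions
$$\varphi_R(s)=U_g^R(p+sg'),\qquad\chi_R(q)=-U^R_{g'}(p-qg)$$
form a reciprocal pair. They converge to finite limits on a fixed neighbourhood of $0$, and $\varphi_R(0)\to U_g(p)=0$. So Lemma 3 applies. By Vitali's theorem, $\varphi_R$ converges on a complex disc about $0$ to a holomorphic extension of $\varphi(s)=U_g(p+sg')$. Since $U_g\ge\ell$, we have for small real $s$
$$\varphi(s)=s\iff p+s(g'-g)\in Z.\tag{9}$$

*iii) The set $Z$ is a neighbourhood of $0$ in $H$.* For every $g\in I$, the point $-g/2$ is interior to the convex hull of $\{0\}\cup\Delta$. So step ii) applies at $p=0$ to all $g,g'\in I$. Split the integral
$$e^{N_g\rho_R\varphi_R(s)}=F_g(\rho_Rsg'-R\gamma)$$
according to whether $\langle\gamma,z\rangle$ vanishes. By (8), for small purely imaginary $s$,
$$\left|e^{N_g\rho_R(\varphi_R(s)-s)}-1\right|\le F_g(-R\gamma)-1\longrightarrow0.$$
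The exponent is continuous in $s$ and real at $s=0$, so it tends to $0$. Hence $\varphi(s)=s$ on an imaginary segment, and therefore identically. By (9), $Z$ contains a segment about $0$ in each direction $g'-g$. These directions span $H$ and $Z$ is convex, which proves the claim.

*iv) Two hyperplanes.* Let $p\neq0$ be a point of the boundary of $Z$ in $H$ that is nearest to $0$. Then $Z$ contains the ball of $H$ with centre $0$ and radius $|p|$, and $Z\subset\{\langle p,\cdot\rangle\le|p|^2\}$.

Let $g_0$ minimize $\langle p,\cdot\rangle$ on $I$. If $g\in I$ and $\langle p,g\rangle>\langle p,g_0\rangle$, then $p+\sigma(g_0-g)$ is in the relative interior of $Z$ for small $\sigma>0$. Subtracting $\sigma g_0$ gives $p-\sigma g\in\operatorname{int}C$. Thus $p\in O_g$.

Suppose that $\langle p,g'\rangle>\langle p,g\rangle>\langle p,g_0\rangle$ for some $g,g'\in I$. Step ii) applies at $p$. The point $p+s(g'-g)$ belongs to $Z$ for small $s<0$, but not for $s>0$. By (9), this contradicts the analyticity of $\varphi$.

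So $\langle p,\cdot\rangle$ takes at most two values on $I$. The elements with value $\kappa$ lie in $\{\langle p,\cdot\rangle=\kappa\ell\}$. This is a proper subspace of $W$, since it does not contain $p$. ∎

*Proof of Theorem 2.* We show by induction on $k$ that, for any body, a finite set $\mathcal G$ of pairwise nonproportional realizable weights spanning a $k$-dimensional space has at most $2^k-1$ elements. The case $k=0$ is trivial. Passing to a section, we may assume that $\mathcal G$ spans $V$. A maximal set $J$ lies in $\ker\ell$, so the induction hypothesis and Lemma 5 give
$$|\mathcal G|=|J|+|\mathcal G\setminus J|\le(2^{k-1}-1)+2^{k-1}.\tag{10}$$
Applied to $B_\psi\subset\mathbb R^{n+1}$, this proves the bound.

The body of the multinomial family is an affine image of
$$B_\star=\Big\{w\in\mathbb R^{n+1}:\sum_ie^{w_i}\le1\Big\}.$$
If $g=\mathbf 1_S$ is the indicator vector of a nonempty set of coordinates, then
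$$e^{u_g(w)}=\frac{\sum_{i\in S}e^{w_i}}{1-\sum_{i\notin S}e^{w_i}}.\tag{11}$$
Expanding the geometric series shows that this is a Laplace transform on $D_g$. So there are $2^{n+1}-1$ realizable rays. ∎

### A.4 Proof of Theorem 3

**Lemma 6.** *Let a body in dimension $k$ have $2^k-1$ realizable rays. Then there are linear coordinates in which its weights are the nonzero vectors of $\mathbb R_+^k$, and each nonempty subset of $\{1,\dots,k\}$ is the support of exactly one realizable ray.*

*Proof.* We use induction, the case $k=1$ being clear. Let $\mathcal G$ contain one vector from each realizable ray. By the bound just proved, it spans $V$. Let $J_1,\dots,J_m$ be its maximal sets, with forms $\ell_1,\dots,\ell_m$. These forms are pairwise nonproportional, since $J_i=\mathcal G\cap\ker\ell_i$.

Equality in (10) gives $|J_i|=2^{k-1}-1$. The induction hypothesis therefore applies to a section parallel to $\ker\ell_i$, and provides $k-1$ coordinates on this hyperplane.

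Let $j\ne i$. On $\ker\ell_i$, the form $\ell_j$ is a positive combination of some number $r\ge1$ of these coordinates. So $|J_i\cap J_j|=2^{k-1-r}-1$. Lemma 5, applied to $J_j$, gives $|J_i\setminus J_j|\le2^{k-2}$. Hence $r=1$.

Different indices $j,j'$ give different coordinates. Otherwise $\ell_i,\ell_j,\ell_{j'}$ would span a plane. All three are positive at $\sum_{g\in\mathcal G}g$, so one would be a positive combination of the other two. Its maximal set would then be contained in theirs, which is impossible.

It follows that $\ell_1,\dots,\ell_m$ are linearly independent. It also follows that $J_i\setminus(J_1\cup\dots\cup J_{i-1})$ has $2^{k-i}$ elements for $i\ge2$. Exactly $2^{k-m}$ elements of $\mathcal G$ therefore lie in no maximal set. Each of them has $D_g=V$, so Theorem 1 forces $m=k$.

Take $\ell_1,\dots,\ell_k$ as coordinates. Every support occurs exactly once in $\mathcal G$. In particular the coordinate vectors are weights, so the weights fill the orthant. ∎

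Assume now that equality holds in Theorem 2, with $k=n+1\ge3$. Use the coordinates of Lemma 6, scaled so that the realizable weight of full support is $\mathbf 1=(1,\dots,1)$. Put $u=u_{\mathbf 1}$, $N=N_{\mathbf 1}$ and $F=F_{\mathbf 1}$. The function $F$ is entire.

By (5), $\nu_{\mathbf 1}$ is carried by the simplex $\{z\ge0,\sum_iz_i=N\}$. Every nonzero vector that is nonnegative on its support is a weight, and so lies in the orthant. The convex hull of the support is therefore the whole simplex. In particular, $\partial_iu>0$ and $\sum_i\partial_iu=1$.

Fix an index $l$, and let $g$ be the realizable weight whose support omits only $l$. Then $D_g=\operatorname{int}B+\ker\ell_l$, which is a half-space $\{w_l<\kappa\}$ by Lemma 4. So $F_g$ is holomorphic on the tube $\{\operatorname{Re}w_l<\kappa\}$.

*i) The zero set of $F_g$ is invariant along $\mathbf 1$.* The complement of this zero set in the tube is connected. The identity $F(w-u_g(w)g)=1$ persists for every branch of $u_g=N_g^{-1}\log F_g$ obtained by continuation in this complement.

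Suppose that, for some complex $w$, the function $q\mapsto F_g(w-q\mathbf 1)$ has an isolated zero of order $j$ at $q=0$. A continued branch $s(q)=-u_g(w-q\mathbf 1)$ satisfies $F(w+s(q)g)=e^{Nq}$. The function $\zeta(q)=e^{-N_gs(q)/j}$ is a $j$-th root of $F_g(w-q\mathbf 1)$, so it is single-valued with a simple zero. Writing $q(\zeta)$ for its local inverse, we obtain
$$F(w+sg)=\exp\big(Nq(e^{-N_gs/j})\big)$$
on a right half-plane of values of $s$.

The entire function $s\mapsto F(w+sg)$ is thus nonconstant and bounded on a right half-plane. By (5), it is also bounded on every left half-plane. This contradicts Liouville's theorem. Hence each function $q\mapsto F_g(w-q\mathbf 1)$ vanishes either identically or nowhere.

*ii) Separation of variables.* Take real $w\in D_g$ and real $v$ with $v_l=0$. For real $q>w_l-\kappa$, consider the entire functions
$$E_q(\zeta)=F_g(w-q\mathbf 1+\zeta v).$$
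By step i), they all have the same zeros. The multiplicities agree as well, by the argument principle and continuity in $q$.

By (5), the coordinates $z_i$ with $i\ne l$ are bounded on the support of $\nu_g$. So the $E_q$ are Laplace transforms of measures on $\mathbb R$ that all have the same compact support. Hadamard's factorization theorem gives $E_q(\zeta)=e^{a_0+a_1\zeta}E_0(\zeta)$ with $a_1$ real. Since a nonzero translation would move the support, $a_1=0$.

Taking logarithmic derivatives at $\zeta=0$ shows that, for $i\neq l$, the function $\partial_iu_g$ is constant along $\mathbf 1$. It is also constant along $g$. On $\partial B$ the gradients of $u$ and $u_g$ are proportional, and $\nabla u(w)=\nabla u(w-u(w)\mathbf 1)$. Consequently, the ratios $\partial_iu/\partial_ju$ with $i,j\neq l$ are constant along $g$.

*iii) The weight $g$ is an indicator.* As $s\to\infty$, the tilted mean $\langle g,\nabla u(w+sg)\rangle$ tends to $\max_ig_i$. For each $s$ it is at most
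$$\frac{\sum_{i\neq l}g_i\,\partial_iu(w+sg)}{\sum_{i\ne l}\partial_iu(w+sg)}.$$
By step ii), this is an average of the $g_i$, $i\ne l$, with positive coefficients that do not depend on $s$. So these $g_i$ are all equal. The $l$-th coordinate vector thus lies in the span of $g$ and $\mathbf 1$. Hence $\partial_iu/\partial_ju$ does not depend on $w_l$ when $i,j\neq l$.

*iv) Identification of the body.* This step is the argument familiar from the choice axiom of Luce (1959). Since $l$ was arbitrary and $\nabla u$ is constant along $\mathbf 1$, we can write $\log(\partial_iu/\partial_ju)=\omega_{ij}(w_i-w_j)$. For distinct $i,j,l$,
$$\omega_{ij}(a)+\omega_{jl}(a')=\omega_{il}(a+a').$$
Differentiating in $a$ and $a'$ shows that all the $\omega_{ij}$ are affine with a common slope $\omega$. Thus $\partial_iu=p_ie^{\omega w_i}/\sum_jp_je^{\omega w_j}$ for some $p_i>0$. Since $u$ is convex and not affine, $\omega>0$. After rescaling the $p_i$, we get $u=\omega^{-1}\log\sum_ip_ie^{\omega w_i}$. So $B_\psi$ is an affine image of $B_\star$.

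By the bound, the indicators are the only realizable weights of $B_\star$, up to scaling. The constant weight of the family therefore corresponds to a multiple of some $\mathbf 1_S$. The function $\psi$ is then a multiple of the restriction of (11) to an affine hyperplane transversal to $\mathbf 1_S$. Projection along $\mathbf 1_S$ shows that all such restrictions are affinely equivalent. Setting one coordinate in $S$ to zero gives (2), with $m=|S|-1$.

Conversely, by (11), every family of the stated form has an affine image of $B_\star$ as its body, and so attains the bound. ∎

### A.5 Proof of Theorem 4

Up to a constant factor, the likelihood is
$$e^{-\sum_js_jx_j}\prod_i[\mathbf Kx]_i^{y_i}=\sum_ra_r\prod_jx_j^{r_j}e^{-s_jx_j},\tag{12}$$
where $a_r\ge0$ and the sum is over integer vectors with $0\le r_j\le L_j$.

*Necessity.* If $e^h$ is a Laplace transform, so is each $e^{h_j}$. A scalar Poisson weight has the form $cx+d$ with $c,d\ge0$. Corollary 1 ii) excludes $cd>0$. So $g_j$ is either $1/\beta_j$ or $x_j/\alpha_j$.

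The function $h-\lambda$ is convex, being the logarithm of a Laplace transform. Fix all coordinates but the $j$-th. In the first case, $h-\lambda=(\beta_j-s_j)e^{t_j}+O(t_j)$ as $t_j\to\infty$, so $\beta_j\ge s_j$. In the second case, its second derivative is $(\alpha_j-L_j+o(1))/x_j^2$ as $x_j\to\infty$, so $\alpha_j\ge L_j$.

*Sufficiency.* The factors $e^{h_j}$ are Poisson or Gamma Laplace transforms. By (12), it remains to check that $e^{h_j}x_j^{r_j}e^{-s_jx_j}$ is a Laplace transform in $t_j$. Dropping the index, in case i) this function equals
$$\sum_{m\ge0}\frac{(\beta-s)^m}{m!}\,e^{(r+m)t}.$$
In case ii) it equals $e^{-st}$ if $\alpha=r$, and otherwise
$$t^{r-\alpha}e^{-st}=\int_s^\infty e^{-tT}\,\frac{(T-s)^{\alpha-r-1}}{\Gamma(\alpha-r)}\,dT.\qquad∎$$

## Appendix B. Classical distributions: detailed derivations

**Poisson and Gamma.** Let $\psi(\theta)=\sum_je^{\theta_j}$. The weights are the nonzero functions $c^\top x+d$ with $c\ge0$ and $d\ge0$. For $g=\sum_{j\in S}x_j$,
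$$e^{u_g(\theta,a)}=\frac{\sum_{j\in S}e^{\theta_j}}{-a-\sum_{j\notin S}e^{\theta_j}}=\sum_{j\in S}e^{\theta_j}\int_0^\infty\exp\Big(Ta+T\sum_{i\notin S}e^{\theta_i}\Big)dT,$$
which is a Laplace transform. By Corollary 1 ii), a realizable weight with $d>0$ is constant. By Corollary 1 i), a realizable weight with $d=0$ is proportional to $\sum_{j:c_j>0}x_j$. The Gamma family with shape $k$ has body $\{e^{a/k}+\theta\le0\}$. Up to scaling, this is the scalar Poisson body with its coordinates exchanged.

**Binomial, negative binomial and multinomial.** The first two bodies are $\{e^{a/k}+e^{\theta+a/k}\le1\}$ and $\{e^{a/r}+e^\theta\le1\}$. All three are affine images of $B_\star$. The indicator vectors correspond to the weights in Table 1, and Theorem 2 excludes any others.

**Gaussian.** With known variance, $\mathcal X=\mathbb R$ and all weights are constant. With unknown variance, the statistic is $(\omega,\omega^2)$, and weights correspond to nonzero nonnegative polynomials in $\omega$ of degree at most two. After scaling and a translation of $\omega$, a nonconstant weight is $x_2+d$ with $d\ge0$.

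Suppose that it is realizable. Take $\psi(\theta)=-\theta_1^2/(4\theta_2)-\frac12\log(-\theta_2)$, and form the pair (7) with $g=1$ and $g'=x_2+d$ in the plane $\theta_1=2$. After a translation of $s$, it is
$$\varphi(s)=-\frac1s-\frac12\log(-s)+ds,\qquad s<0.$$
Its range is $\mathbb R$, so $Q$ is entire and (6) continues along every path in $\mathbb C\setminus\{0\}$. Differentiating (6) shows that $\varphi'$ has no zero there. But $\varphi'(s)=s^{-2}-(2s)^{-1}+d$ has one.

**Three equally spaced points.** Let $\psi(\theta)=\log(1+e^\theta+e^{2\theta})$ and $g=x$. With $v=e^a\in(0,1)$, solving a quadratic equation gives
$$e^{u_g(\theta,a)}=e^\theta\,\frac{v/2+v^{1/2}\sqrt{1-3v/4}}{1-v}.$$
The Taylor coefficients of $\sqrt{1-3v/4}/(1-v)$ are the partial sums of those of $\sqrt{1-3v/4}$, and these sums decrease to $1/2$. They are positive, so $x$ is realizable. By symmetry, so is $2-x$.

**Inverse Gaussian.** The family with $\psi(\theta)=-\sqrt{-2\theta}$, $\theta\le0$, is not regular. Take $g=x+d$ with $d>0$, and $A=0$, $b=-1$. The second relation in (1) gives $t=-dh-\sqrt{2h}$, that is,
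$$h(t)=\frac{1-\sqrt{1-2dt}}{d^2}-\frac td,\qquad t\in\tau(\mathcal X)=(-\infty,0).$$
For every $d>0$, this is the logarithm of the Laplace transform of a shifted inverse Gaussian distribution.
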